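\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{\bf Linear Quadratic Stochastic Stackelberg Games with Commensurate Delays: Global Riccati Solvability and Causal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study a linear quadratic stochastic Stackelberg differential game with bounded deterministic coefficients. Commensurate pointwise delays of the state and of both controls enter the drift, the diffusion and the costs. We prove that the problems of the two players are uniformly convex, uniformly in the starting time, if and only if two Riccati systems have global regular solutions with prescribed inertia. The open-loop Stackelberg strategy is then unique, and it is a causal feedback of an enlarged state with finite memory. This applies in particular under the standard positivity conditions on the weights, for every horizon and without the algebraic identities assumed by Meng and Shi. If the follower's undelayed control is absent from the diffusion, as in their model, the Riccati condition is also equivalent to solvability of the game under all linear perturbations of the costs. An example shows that this last equivalence can fail without that restriction.

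\section{Introduction}

In a Stackelberg game \cite{Stack34}, a leader commits to a control and a follower replies optimally. For deterministic linear quadratic systems, the open-loop solution was investigated by Simaan and Cruz \cite{SC73} and by Freiling et al. \cite{FJL01}. Yong \cite{Y02} treated stochastic systems with controlled diffusion. He represented the solution as a feedback of a state of twice the original dimension, provided that a Riccati equation is solvable. For zero-sum games without delay, Sun et al. \cite{SWW21} obtained the solvability of the relevant Riccati equations from convexity conditions.

Less is known when the dynamics have memory. Xu and Zhang \cite{XZ16} gave solvability conditions for a deterministic game with delay. Xu et al. \cite{XSZ18} considered a stochastic game in which the delay affects only the leader's problem. Meng and Shi \cite{MS20} allowed the delayed state and both delayed controls in the drift and the diffusion. Li and Shi \cite{LS25} adapted that approach to systems depending on their whole history, again under algebraic conditions on the coefficients. Li and Wang \cite{LW24} constructed equilibria of multilevel delayed games from anticipated forward-backward equations with a domination-monotonicity structure. For a single controller, Riccati systems with integral kernels go back to Alekal et al. \cite{ABCL71} and Ichikawa \cite{I82}. Lefebvre and Miller \cite{LM21} solved such a system for a scalar model with delayed control in the diffusion, under a condition linking the coefficients, the delay and the horizon. Meng et al. \cite{MWZ25} used Volterra equations for a time-varying control problem in which the delayed control enters the dynamics through the drift.

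The work closest to ours is \cite{MS20}. Its main result, Theorem 4.3, is a feedback formula. It assumes that a Stackelberg strategy exists, that a nonlinear matrix system is solvable on the whole horizon, and that seven algebraic identities (A1)--(A3) hold. These identities force the follower's total control weight to be singular (Remark \ref{rem:A3}). Their removal and the solvability of the Riccati equations are raised as problems at the end of that paper. For bounded deterministic coefficients and delays $\delta,\dots,\ell\delta$, we obtain the following.
\begin{itemize}
\item {\it Feedback without structural identities.} Under the standard positivity conditions, the Riccati systems are globally solvable, and the unique Stackelberg strategy is a feedback containing no conditional expectation (Corollary \ref{cor:standard}). The same holds for any finite number of levels (Theorem \ref{thm:levels}).
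\item {\it An exact criterion for indefinite weights.} Global solvability with the right inertia is equivalent to uniform convexity of both problems, uniformly in the starting time. If the follower's undelayed control is absent from the diffusion, as in \cite{MS20}, it is also equivalent to solvability of the game on $[0,T]$ under all linear perturbations of the costs (Theorem \ref{thm:main}).
\item {\it Sharpness.} The last equivalence can fail when the follower controls the diffusion instantaneously. In our example, any positive delay in that control destroys the equilibrium (Section 5.1).
\end{itemize}

Several ingredients are borrowed. The doubling of the state is a Lagrangian version of the one in \cite{Y02,XSZ18,MS20}, and the quadratic functional in Section 3 is of the type used in \cite{ABCL71,I82,LM21}. The link between triangular factorization and invertibility of all truncations is due to Gohberg and Krein \cite{GK70}. Sun \cite{S20} used the inverse of the cost operator to solve an indefinite stochastic Riccati equation without delay. Inertia conditions and maximal negative subspaces are familiar from the Krein space approach to control \cite{HSK99}. The main additional steps are a pointwise estimate of the kernels that needs no sign condition (Lemma \ref{lem:apriori}), and a randomization that transfers the leader's convexity to later starting times (Lemma \ref{lem:random}).

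Section 2 describes the game. Section 3 develops the Riccati system and treats the follower. Section 4 treats the leader and ends with the main results. Section 5 contains two applications, and Section 6 concludes.

\section{Problem statement}

Fix $T>0$, $\delta>0$ and an integer $\ell\ge1$. Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\cF_t\}$. We write $L^2_\cF([a,b];\mathbf R^k)$ for the Hilbert space of progressively measurable processes with $\|u\|^2=\E\int_a^b|u|^2dt<\infty$, and add the subscript $(a,b)$ to the norm when necessary. Matrices carry the operator norm. An operator is {\it invertible} if it has a bounded inverse, and a family is {\it uniformly invertible} if the inverses have a common bound. The notation $\cN\gg0$ means $\cN\ge\gamma I$ for some $\gamma>0$. The constant $c$ may change from line to line.

The follower chooses $u_1$ and the leader chooses $u_2$. The state $X(t)\in\mathbf R^n$ satisfies
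\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=\sum_{j=0}^\ell\Big[A_j(t)X(t-j\delta)+\sum_{i=1}^2B_{ij}(t)u_i(t-j\delta)\Big]dt\\
&\quad+\sum_{j=0}^\ell\Big[C_j(t)X(t-j\delta)+\sum_{i=1}^2D_{ij}(t)u_i(t-j\delta)\Big]dW(t),\quad t\in[0,T],\\
X&=\varphi\ \text{ on }[-\ell\delta,0],\qquad u_i=\eta_i\ \text{ on }[-\ell\delta,0).
\end{aligned}\right.
\end{equation}
The initial trajectories are deterministic, with $\varphi$ continuous and $\eta_i$ square integrable. Let the column $Z(t)$ list the values $(X,u_1,u_2)(t-j\delta)$, $1\le j\le\ell$, and put $Y=(X,Z,u_1,u_2)$. The costs are
\begin{equation}\label{cost}
J_i(u_1,u_2)=\E\Big[\int_0^TY(t)^\top Q_i(t)Y(t)dt+X(T)^\top G_iX(T)\Big],\quad i=1,2.
\end{equation}
Throughout, all coefficients are deterministic, measurable and bounded, and $Q_i,G_i$ are symmetric. The model of \cite{MS20} has $\ell=1$, $B_{i0}=D_{i0}=0$ and block diagonal $Q_i$.

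Put $\cU_i^\tau=L^2_\cF([\tau,T];\mathbf R^{k_i})$. An {\it open-loop Stackelberg strategy} is a pair $(\alpha(\bar u_2),\bar u_2)$, where $\alpha(u_2)$ minimizes $J_1(\cdot,u_2)$ over $\cU_1^0$ for every $u_2\in\cU_2^0$, and $\bar u_2$ minimizes $J_2(\alpha(u_2),u_2)$ over $\cU_2^0$. We call the game {\it well posed} if, for all $\rho_i\in\cU_i^0$, such a strategy exists for the costs $J_i+2\langle\rho_i,u_i\rangle$.

Collecting the coefficients, we rewrite (\ref{state}) in the customary differential-difference form
\begin{equation}\label{compact}
dX=\mathbf AY\,dt+\mathbf CY\,dW,\qquad Z(t+\delta)=\mathbf SY(t),
\end{equation}
where $\mathbf S$ is a constant matrix of zeros and ones. The initial trajectories determine the restriction $h_0$ of $Z$ to $[0,\delta)$.

We also need later starting times $\tau\in[0,T)$. A {\it datum at $\tau$} is a square integrable $\cF_\tau$-measurable pair $d=(x_0,h)$, with $h$ taking values in $L^2(\tau,\tau+\delta)$. It prescribes $X(\tau)=x_0$ and $Z=h$ on $[\tau,\tau+\delta)$. We write $Y[u_1,u_2]$ for the solution from the zero datum, and set
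\[
\cJ_i^\tau(Y,Y')=\E\Big[\int_\tau^TY^\top Q_iY'dt+X(T)^\top G_iX'(T)\Big].
\]

\section{Optimization problem of the follower}

Problem \textbf{(F)}: {\it Given $u_2\in\cU_2^0$, find a minimizer of $J_1(\cdot,u_2)$ in $\cU_1^0$.}

\medskip
The leader will need the same kind of Riccati system as the follower, but for a functional that is neither convex nor concave. We therefore work with a general {\it system} $\Sigma=(A,C,S,Q,G)$, with bounded deterministic coefficients and symmetric $Q,G$:
\begin{equation}\label{generic}
\begin{gathered}
y=(x,w,u),\qquad dx=Ay\,dt+Cy\,dW,\qquad w(t+\delta)=Sy(t),\qquad t\in[\tau,T],\\
\cB_\tau(y,y')=\E\Big[\int_\tau^Ty^\top Qy'dt+x(T)^\top Gx'(T)\Big].
\end{gathered}
\end{equation}
Let $\cU_\tau$ be its space of square integrable controls on $[\tau,T]$. Solving successively on intervals of length $\delta$, we see that a datum $d$ and a control $u$ determine a unique trajectory $y^{d,u}$. It satisfies $\E\sup|x|^2+\|y\|^2\le c(\|d\|^2+\|u\|^2)$, uniformly in $\tau$. At time $t$ it reaches the datum $(x(t),w|_{[t,t+\delta)})$. The {\it Hessian} $\cH_\tau$ is the self-adjoint operator on $\cU_\tau$ given by
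\[
\langle\cH_\tau u,v\rangle=\cB_\tau(y^{0,u},y^{0,v}).
\]

The Riccati system has two unknowns. The first is a symmetric matrix $H(t)$ indexed like $y$. The second is a matrix $K(t,s)$, $t<s<t+\delta$, with rows indexed like $y$ and columns like $w$. Subscripts $x,w,u$ select blocks. Set
\[
\Omega=H_{uu},\qquad \hat H=H-H_{\cdot u}\Omega^{-1}H_{u\cdot},\qquad
\hat K(t,s)=K(t,s)-H_{\cdot u}(t)\Omega(t)^{-1}K_u(t,s),
\]
so that the $u$-rows of $\hat H$ and $\hat K$ vanish. Define
\begin{equation}\label{kernels}
\left\{\begin{aligned}
P(t)&=G+\int_t^T\hat H_{xx}(\theta)d\theta,\qquad M(s)=\hat H_{ww}(s),\\
L(t,s)&=\hat H_{xw}(s)+\int_t^s\hat K_x(\theta,s)d\theta,&&t\le s\le t+\delta,\\
\Pi(t,s,r)&=\hat K_w(s,r)-\int_t^sK_u(\theta,s)^\top\Omega(\theta)^{-1}K_u(\theta,r)d\theta,&&t<s<r\le t+\delta.
\end{aligned}\right.
\end{equation}
By convention, $K,M,L,\Pi$ are zero whenever an argument exceeds $T$. With $I_xy=x$, the {\it Riccati system of $\Sigma$} is
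\begin{equation}\label{riccati}
\left\{\begin{aligned}
H(t)&=Q+C^\top PC+S^\top M(t+\delta)S\\
&\quad+I_x^\top\big[PA+L(t,t+\delta)S\big]+\big[PA+L(t,t+\delta)S\big]^\top I_x,\\
K(t,s)&=A^\top L(t,s)+S^\top\Pi(t,s,t+\delta)^\top,
\end{aligned}\right.
\end{equation}
where omitted arguments equal $t$. A {\it regular solution on $[b,T]$} is a measurable pair $(H,K)$ with $H,K,\Omega^{-1}$ bounded, which satisfies (\ref{riccati}) almost everywhere for $b<t<T$. Pairs that agree almost everywhere are identified.

Given a regular solution, let $V_t$ be the symmetric bilinear form on data $d=(x_0,h)$ with
\begin{equation}\label{V}
\begin{aligned}
V_t(d,d)&=x_0^\top P(t)x_0+2x_0^\top\int_t^{t+\delta}L(t,s)h(s)ds+\int_t^{t+\delta}h(s)^\top M(s)h(s)ds\\
&\quad+2\iint_{t<s<r<t+\delta}h(s)^\top\Pi(t,s,r)h(r)\,ds\,dr.
\end{aligned}
\end{equation}
The {\it residual} of a trajectory is the adapted process
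\begin{equation}\label{residual}
e=u+\Omega^{-1}\big(H_{ux}x+H_{uw}w+\kappa_u\big),\qquad \kappa(t)=\int_t^{t+\delta}K(t,s)w(s)ds.
\end{equation}
We denote the residual of $y^{0,u}$ by $\cT_\tau u$.

\begin{mylem}\label{lem:square}
Let $(H,K)$ be a regular solution on $[b,T]$ and let $\tau\in[b,T)$.

{\rm(i)} Two trajectories with data $d,d'$ at $\tau$ and residuals $e,e'$ satisfy
\begin{equation}\label{square}
\cB_\tau(y,y')=\E V_\tau(d,d')+\langle\Omega e,e'\rangle.
\end{equation}

{\rm(ii)} For each datum, every $e\in\cU_\tau$ is the residual of exactly one control. The operators $\cT_\tau$ and $\cH_\tau=\cT_\tau^*\Omega\cT_\tau$ are uniformly invertible.

{\rm(iii)} Define $g\in\cU_\tau$ by $\langle g,v\rangle=\cB_\tau(y,y^{0,v})$ for all $v$, and define $g'$ from $y'$ in the same way. Then
\begin{equation}\label{value}
\E V_\tau(d,d')=\cB_\tau(y,y')-\langle\cH_\tau^{-1}g,g'\rangle.
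\end{equation}
\end{mylem}

\begin{proof}
(i) By polarization we may take $y'=y$. Put $\sigma(t)=\int_t^{t+\delta}L(t,s)w(s)ds$, and define $\hat\kappa$ like $\kappa$, with $\hat K$ in place of $K$. By (\ref{kernels}) and Fubini's theorem, the integrals below are absolutely continuous in $t$, and
\begin{align*}
\dot\sigma&=L(t,t+\delta)Sy-\hat H_{xw}w-\hat\kappa_x,\\
\frac d{dt}\int_t^{t+\delta}w^\top Mw\,ds&=y^\top S^\top M(t+\delta)Sy-w^\top\hat H_{ww}w,\\
\frac d{dt}\,2\iint_{t<s<r<t+\delta}w(s)^\top\Pi(t,s,r) w(r)\,ds\,dr&=2y^\top(\kappa-A^\top\sigma)-2w^\top\hat\kappa_w+\kappa_u^\top\Omega^{-1}\kappa_u.
\end{align*}
The three terms in the last line come from the boundary $r=t+\delta$ (by the equation for $K$), the boundary $s=t$, and $\partial_t\Pi$. Apply It\^o's formula to $x^\top Px+2x^\top\sigma$ and use the equation for $H$. The drift of $V_t$ along the trajectory, plus $y^\top Qy$, equals
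\[
y^\top(H-\hat H)y+2y^\top(\kappa-\hat\kappa)+\kappa_u^\top\Omega^{-1}\kappa_u=e^\top\Omega e.
\]
The stochastic integral $2\int(Px+\sigma)^\top Cy\,dW$ has mean zero, because $\E\sup|Px+\sigma|^2<\infty$ and $\|y\|<\infty$. The terminal value of $V_t$ is $x(T)^\top Gx(T)$, so (\ref{square}) follows.

(ii) Start from the zero datum at a time $a$, and let $\eps\le\min(\delta,T-a)$. On $(a,a+\eps)$ we have $w=0$ and $\E|x(t)|^2+\E|\kappa(t)|^2\le c\|u\|^2_{(a,a+\eps)}$. Hence
\begin{equation}\label{local}
\|\cT_au-u\|_{(a,a+\eps)}\le c\sqrt\eps\,\|u\|_{(a,a+\eps)},
\end{equation}
with $c$ independent of $a$. A nonzero datum adds to the residual a term independent of $u$. So (\ref{residual}) can be solved for $u$ by a Neumann series on successive intervals of a fixed small length, with bounds independent of $\tau$. The factorization is (\ref{square}) with zero data.

(iii) By (i), $g=\cT_\tau^*\Omega e$ and $g'=\cT_\tau^*\Omega e'$. Thus $\langle\cH_\tau^{-1}g,g'\rangle=\langle\Omega e,e'\rangle$.
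\end{proof}

Formula (\ref{value}) bounds $V_t$ as a form on $L^2$. This is not enough to continue a solution, since (\ref{riccati}) contains boundary values of $L$ and $\Pi$. The next lemma gives pointwise bounds.

\begin{mylem}\label{lem:apriori}
Let $(H,K)$ be a regular solution on $[b,T]$. Suppose that $\|\cH_t^{-1}\|\le\mu$ for all $t\in[b,T)$ and $|\Omega^{-1}|\le4\mu$. Then $\|H\|_\infty+\|K\|_\infty\le c_*$, where $c_*$ depends only on $\mu$, $T$, $\delta$ and $\Sigma$.
\end{mylem}

\begin{proof}
In this proof $c$ depends only on $\mu,T,\delta,\Sigma$.

{\it Step 1.} Formula (\ref{value}), with $d=d'=(x_0,0)$ and zero controls, gives $|P|\le c$. On the coordinates $(w,u)$, the matrix $H(t)$ coincides with $Q+C^\top PC+S^\top M(t+\delta)S$. Moreover $M=H_{ww}-H_{wu}\Omega^{-1}H_{uw}$. A backward recursion with at most $\lceil T/\delta\rceil$ steps therefore gives $|M|+|H_{uw}|\le c$.

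{\it Step 2.} Fix $t\in[b,T)$ and put $Q^\flat=Q+C^\top PC$. Consider the system $\Sigma^\flat=(A,0,S,Q^\flat,G)$ on $[t,T]$, with deterministic data and controls. The pair $(H,K)$ also solves its Riccati system, so Lemma \ref{lem:square} holds for the corresponding objects $\cB^\flat,\cT^\flat,\cH^\flat$, with the same $V_t$.

Regard $\E$ as a contraction from $\cU_t$ onto $L^2(t,T)$. Taking expectations in (\ref{generic}) and (\ref{residual}) gives $\E\cT_t=\cT^\flat\E$. Also $\E\Omega^{-1}\E^*=\Omega^{-1}$. Therefore
\[
(\cH^\flat)^{-1}=(\cT^\flat)^{-1}\Omega^{-1}\big((\cT^\flat)^{-1}\big)^*=\E\,\cH_t^{-1}\E^*,
\]
and $\|(\cH^\flat)^{-1}\|\le\mu$.

{\it Step 3.} Let $y$ be a trajectory of $\Sigma^\flat$ with datum $d=(x_0,h)$ and control $u$. Put $|d|_1=|x_0|+\|h\|_{L^1}$ and $\nu=|d|_1+\|u\|_{L^1}$. Define $y^\circ=(0,w^\circ,u)$ by $w^\circ=h$ on $[t,t+\delta)$ and $w^\circ(s+\delta)=Sy^\circ(s)$. Gronwall's inequality on successive delay intervals yields
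\[
\|y\|_{L^1}+\|y^\circ\|_{L^1}+\sup|x|+\|y-y^\circ\|_\infty\le c\nu.
\]
For the last term, note that $w-w^\circ$ vanishes on $[t,t+\delta)$ and that $(w-w^\circ)(s+\delta)=S(y-y^\circ)(s)$. It follows that $\cB^\flat(y,y')$ differs from $\int_t^T(y^\circ)^\top Q^\flat y'^\circ ds$ by at most $c\nu\nu'$.

Put $e^\circ=u+\Omega^{-1}H_{uw}w^\circ$. Since $y^\circ$ has no $x$-component, (\ref{riccati}) gives
\[
(y^\circ)^\top Q^\flat y'^\circ+\big[(w^\circ)^\top Mw'^\circ\big](\cdot+\delta)=(y^\circ)^\top Hy'^\circ=(w^\circ)^\top Mw'^\circ+(e^\circ)^\top\Omega e'^\circ.
\]
Choose $u$ recursively so that $e^\circ=0$. Then $u\in L^2$ and $\nu\le c|d|_1$, by Step 1. Integrating the last identity, we obtain for every trajectory $y'$
\begin{equation}\label{L1}
\Big|\cB^\flat(y,y')-\int_t^{t+\delta}h^\top Mh'ds\Big|\le c|d|_1\nu'.
\end{equation}

{\it Step 4.} Taking $d'=0$ in (\ref{L1}) shows that the function $g$ of Lemma \ref{lem:square}(iii) satisfies $\|g\|_{L^2}\le c|d|_1$. Now take any $d'$ and choose $u'$ so that $e'^\circ=0$. From (\ref{value}) for $\Sigma^\flat$, Step 2 and (\ref{L1}),
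\[
\Big|V_t(d,d')-\int_t^{t+\delta}h^\top Mh'ds\Big|\le c|d|_1|d'|_1.
\]
By Lebesgue's differentiation theorem, $|L(t,s)|\le c$ for almost every $s$, and $|\Pi(t,s,r)|\le c$ for almost every $(s,r)$. Apply this to all rational $t$. Since $L$ and $\Pi$ are continuous in $t$, the bounds hold for all admissible $t$, outside fixed null sets of $s$ and of $(s,r)$. In particular, $L(t,t+\delta)$ and $\Pi(t,s,t+\delta)$ are bounded by $c$ almost everywhere. The assertion now follows from (\ref{riccati}).
\end{proof}

\begin{mythm}\label{thm:riccati}
The Riccati system of $\Sigma$ has a regular solution on $[0,T]$ if and only if the family $\{\cH_\tau\}_{0\le\tau<T}$ is uniformly invertible. There is at most one such solution.
\end{mythm}

\begin{proof}
Necessity is Lemma \ref{lem:square}(ii). Conversely, let $\|\cH_\tau^{-1}\|\le\mu$ for all $\tau$. Suppose that a regular solution with $|\Omega^{-1}|\le4\mu$ is known on $[b,T]$. This is vacuously true for $b=T$, with $P(T)=G$. We extend it, keeping this bound, to $[a,T]$ with $a=\max(0,b-\eps)$. Here $\eps<\delta$ will not depend on $b$, so finitely many extensions prove existence. By Lemma \ref{lem:apriori}, the constants below do not depend on $b$ or $\eps$.

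{\it Step 1.} For $t\in(a,b)$ define the known matrix
\[
\Omega^\circ(t)=\big[Q(t)+C(t)^\top P(b)C(t)+S^\top M(t+\delta)S\big]_{uu}.
\]
Take a control $u$ on $(a,b)$ and the zero datum at $a$. Extend $u$ to $\tilde u\in\cU_a$ by requiring zero residual on $[b,T]$. For any $v\in\cU_a$, (\ref{square}) gives
\[
\langle\cH_a\tilde u,v\rangle=\E\int_a^by^\top Qy'dt+\E V_b(d,d'),
\]
where $y=y^{0,\tilde u}$ and $y'=y^{0,v}$ reach the data $d=(x(b),h)$ and $d'$ at time $b$.

On $(a,b)$ we have $y=(x,0,u)$. The function $h$ vanishes on $[b,a+\delta)$, and $h(t+\delta)=Sy(t)$ for $t\in(a,b)$. If $C_u$ denotes the $u$-columns of $C$, then
\[
\|x\|^2_{(a,b)}+\E\|h\|_{L^1}^2+\E\Big|x(b)-\int_a^bC_uu\,dW\Big|^2\le c\eps\|u\|^2,
\]
and the same holds for $y'$. Substituting in (\ref{V}) and using It\^o's isometry, we find
\[
\Big|\langle\cH_a\tilde u,v\rangle-\E\int_a^bu^\top\Omega^\circ v\,dt\Big|\le c\sqrt\eps\,\|u\|\|v\|.
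\]
Consequently
\[
\|u\|\le\|\tilde u\|\le\mu\|\cH_a\tilde u\|\le\mu\|\Omega^\circ u\|+c\mu\sqrt\eps\,\|u\|.
\]
If $c\mu\sqrt\eps\le1/2$, then $\Omega^\circ(t)$ is invertible and $|\Omega^\circ(t)^{-1}|\le2\mu$ for almost every $t\in(a,b)$.

{\it Step 2.} The new unknowns are $H$ on $(a,b)$, the restriction $K^+$ of $K$ to $a<t<b<s$, and its restriction $K^-$ to $a<t<s<b$. Define $H^\circ$ and $K^\circ$ by the right-hand sides of (\ref{riccati}) for $H$ and $K^+$, with the first argument of $P,L,\Pi$ replaced by $b$. These functions are known and bounded by $c$, and $H^\circ_{uu}=\Omega^\circ$. For $a<t<s<b$ put
\[
\Phi(t,s)=A(t)^\top\hat H_{xw}(s)+S^\top\hat K_w(s,t+\delta)^\top.
\]
Since $t+\delta>b$, the function $\Phi$ depends only on $H$ and $K^+$. We may therefore use $F=K^--\Phi$ as an unknown in place of $K^-$. By (\ref{kernels}), the system becomes
\[
(H,K^+,F)=(H^\circ,K^\circ,0)+\mathcal I(H,K^+,F).
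\]
Each entry of $\mathcal I$ is a finite sum of integrals over subintervals of $(a,b)$. The integrands are products of bounded coefficients and values of $H,K,\Omega^{-1}$.

On the closed $L^\infty$ ball of radius $1/(4\mu)$ about $(H^\circ,K^\circ,0)$, with $H$ symmetric, Step 1 gives $|\Omega^{-1}|\le4\mu$. On this ball $\Phi$ and $\Omega^{-1}$ are bounded Lipschitz functions of the unknowns. Hence both the size and the Lipschitz constant of $\mathcal I$ are at most $c\eps$. For small $\eps$, the contraction principle gives the extension.

Finally, two regular solutions that agree on $[b,T]$ satisfy the same fixed point equation on $(a,b)$. The same Lipschitz estimate, with $c$ depending on their bounds, shows that they agree on $(a,b)$ when $b-a$ is small. Uniqueness follows.
\end{proof}

We return to the follower. Let $\Sigma_1$ be the system obtained from (\ref{compact}) and $J_1$ by deleting all present and past values of $u_2$. Denote its Hessian by $\cN_\tau^1$ and its matrix $\Omega$ by $\Omega_1$.

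\begin{mythm}\label{thm:follower}
The following are equivalent:

{\rm(i)} $\cN_0^1\gg0$;

{\rm(ii)} the Riccati system of $\Sigma_1$ has a regular solution on $[0,T]$ with $\Omega_1>0$ almost everywhere;

{\rm(iii)} $J_1(\cdot,u_2)+2\langle\rho_1,\cdot\rangle$ has a minimizer for all $u_2\in\cU_2^0$ and $\rho_1\in\cU_1^0$.

\noindent In this case the minimizer is unique and is a continuous affine function of $u_2$.
\end{mythm}

\begin{proof}
Extending controls by zero shows that $\cN_0^1\ge\gamma I$ implies $\cN_\tau^1\ge\gamma I$ for all $\tau$. So (i) and (ii) are equivalent by Theorem \ref{thm:riccati} and the factorization in Lemma \ref{lem:square}(ii). The functional in (iii) equals $\langle\cN_0^1u_1,u_1\rangle+2\langle\rho_1+f,u_1\rangle$ plus a term independent of $u_1$, where $f$ is continuous and affine in $u_2$. It has a minimizer for every $\rho_1$ exactly when $\cN_0^1$ is nonnegative and onto. For a self-adjoint operator this means $\cN_0^1\gg0$. The minimizer is $-(\cN_0^1)^{-1}(\rho_1+f)$.
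\end{proof}

\begin{Remark}\label{rem:A1}\rm
Consider the model of \cite{MS20}, with $\Omega_1^{-1}$ bounded. If $K=L=\Pi=0$, then (\ref{riccati}) gives $H_{uw}=0$, and their assumption (A1) says precisely that $H_{xw}=0$. Thus, under (A1), the Riccati system of $\Sigma_1$ is solved with vanishing kernels, and the equation for $P$ is their first Pseudo-Riccati equation. In particular, Theorem \ref{thm:follower}(ii) holds.
\end{Remark}

\section{Optimization problem of the leader}

In the three lemmas of this section we assume $\cN_0^1\gg0$, so that the follower has a unique response $\alpha(u_2)$.

\medskip
Problem \textbf{(L)}: {\it Find a minimizer of $J_2(\alpha(u_2),u_2)$ in $\cU_2^0$.}

\medskip
Let $\cR_\tau:\cU_2^\tau\to\cU_1^\tau$ be the follower's response from the zero datum at $\tau$, and let $\cN_\tau^2$ be the leader's Hessian. They are defined by
\begin{equation}\label{reduced}
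\begin{aligned}
&\cJ_1^\tau\big(Y[\cR_\tau u_2,u_2],Y[v,0]\big)=0\quad\text{for all }v\in\cU_1^\tau,\\
&\langle\cN_\tau^2u_2,u_2'\rangle=\cJ_2^\tau\big(Y[\cR_\tau u_2,u_2],Y[\cR_\tau u_2',u_2']\big).
\end{aligned}
\end{equation}
Both are bounded uniformly in $\tau$, and $\cR_0$ is the linear part of $\alpha$.

We attach a Lagrange multiplier $v\in\cU_1^\tau$ to the follower's optimality condition. Let $\Xi=(\xi,\zeta,v,0)$ be a second solution of (\ref{compact}), driven by the controls $(v,0)$. Define the system $\Sigma_2$ by
\begin{equation}\label{double}
\left\{\begin{aligned}
&x=(X,\xi),\qquad w=(Z,\zeta),\qquad u=(u_1,u_2,v),\\
&dX=\mathbf AY\,dt+\mathbf CY\,dW,\qquad Z(t+\delta)=\mathbf SY(t),\\
&d\xi=\mathbf A\Xi\,dt+\mathbf C\Xi\,dW,\qquad \zeta(t+\delta)=\mathbf S\Xi(t),\\
&\cB_\tau(y,y')=\cJ_2^\tau(Y,Y')+\cJ_1^\tau(Y,\Xi')+\cJ_1^\tau(\Xi,Y').
\end{aligned}\right.
\end{equation}
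It has the form (\ref{generic}). Indeed, writing $Y=E_1y$ and $\Xi=E_2y$ with constant matrices $E_1,E_2$, we have
\[
Q=E_1^\top Q_2E_1+E_1^\top Q_1E_2+E_2^\top Q_1E_1,\qquad G=\begin{bmatrix}G_2&G_1\\G_1&0\end{bmatrix}.
\]
Its initial datum is $d_0=((\varphi(0),0),(h_0,0))$. In the rest of this section, $\cH_\tau,\cT_\tau,H,K,\Omega,V$ refer to $\Sigma_2$. In particular, $\Omega$ has order $2k_1+k_2$.

\begin{mylem}\label{lem:double}
{\rm(i)} The family $\{\cH_\tau\}$ is uniformly invertible if and only if $\{\cN_\tau^2\}$ is.

{\rm(ii)} Let $\cN_0^2\gg0$. Suppose that $y=y^{d_0,u}$ satisfies $\cB_0(y,y^{0,u'})=0$ for all $u'$. Then $(u_1,u_2)$ is the unique open-loop Stackelberg strategy, and $J_2(u_1,u_2)=\cB_0(y,y)$.
\end{mylem}

\begin{proof}
(i) Put $p=u_1-\cR_\tau u_2$ and $q=\cN_\tau^1v+f$, where $f\in\cU_1^\tau$ is defined by
\[
\langle f,p'\rangle=\cJ_2^\tau\big(Y[p',0],Y[\cR_\tau u_2+p/2,u_2]\big)\quad\text{for all }p'.
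\]
The linear map $u\mapsto(p,u_2,q)$ and its inverse are bounded uniformly in $\tau$. By (\ref{reduced}),
\begin{equation}\label{congruence}
\langle\cH_\tau u,u\rangle=\langle\cN_\tau^2u_2,u_2\rangle+2\langle p,q\rangle.
\end{equation}
The form $2\langle p,q\rangle$ is represented by a unitary operator, and (i) follows.

(ii) The choice $u'=(0,0,v')$ gives $\cJ_1^0(Y,Y[v',0])=0$ for all $v'$. Hence $u_1=\alpha(u_2)$. It also gives $\cJ_1^0(Y,\Xi)=0$, so that $\cB_0(y,y)=J_2(u_1,u_2)$. The choice $u'=(\cR_0u_2',u_2',0)$ and (\ref{reduced}) give $\cJ_2^0(Y,Y[\cR_0u_2',u_2'])=0$. Therefore
\[
J_2\big(\alpha(u_2+u_2'),u_2+u_2'\big)=J_2(u_1,u_2)+\langle\cN_0^2u_2',u_2'\rangle\quad\text{for all }u_2'.\qedhere
\]
\end{proof}

Invertibility does not distinguish a minimum of the leader's cost from a saddle point. The distinction can be read from the matrix $\Omega$.

\begin{mylem}\label{lem:inertia}
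Suppose that the Riccati system of $\Sigma_2$ has a regular solution on $[0,T]$. Then $\cN_\tau^2\ge0$ for all $\tau\in[0,T)$ if and only if $\Omega(t)$ has exactly $k_1$ negative eigenvalues, counted with multiplicity, for almost every $t$.
\end{mylem}

\begin{proof}
Put $\iota p=(p,0,-\lambda p)$. Fix $\lambda$ so large that, for all $\tau$ and all $p\in\cU_1^\tau$,
\begin{equation}\label{negative}
\langle\cH_\tau\iota p,\iota p\rangle=\cJ_2^\tau(Y[p,0],Y[p,0])-2\lambda\langle\cN_\tau^1p,p\rangle\le-\|p\|^2.
\end{equation}
Let $\pi(t)$ be the orthogonal projection onto the negative spectral subspace of $\Omega(t)$. Define
\[
\mathcal E_\tau=\{e\in\cU_\tau:\pi e=e\},\qquad \Gamma_\tau=\pi\cT_\tau\iota:\cU_1^\tau\to\mathcal E_\tau.
\]
Since $\langle\Omega e,e\rangle\ge-\|\Omega\|_\infty\|\pi e\|^2$, the factorization of $\cH_\tau$ and (\ref{negative}) give $\|\Gamma_\tau p\|\ge c_0\|p\|$, where $c_0=\|\Omega\|_\infty^{-1/2}$. In particular, $\Gamma_\tau$ has closed range.

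{\it Step 1: $\Gamma_\tau$ is onto if and only if $\cN_\tau^2\ge0$.} Suppose that $\Gamma_\tau$ is onto. Given $u_2$, let $u$ have coordinates $(0,u_2,0)$ in (\ref{congruence}). Choose $p$ with $\pi\cT_\tau(u+\iota p)=0$. Then
\[
0\le\langle\cH_\tau(u+\iota p),u+\iota p\rangle=\langle\cN_\tau^2u_2,u_2\rangle+\langle\cH_\tau\iota p,\iota p\rangle\le\langle\cN_\tau^2u_2,u_2\rangle.
\]
Suppose instead that some nonzero $f\in\mathcal E_\tau$ is orthogonal to the range of $\Gamma_\tau$. Put $u=\cT_\tau^{-1}\Omega^{-1}f$. Then $\langle\cH_\tau u,u\rangle=\langle\Omega^{-1}f,f\rangle<0$, and $\langle\cH_\tau u,\iota p\rangle=\langle f,\Gamma_\tau p\rangle=0$. So the form of $\cH_\tau$ is negative at $u+\iota p$ for every $p$. For $p=\cR_\tau u_2-u_1$, its value is $\langle\cN_\tau^2u_2,u_2\rangle$ by (\ref{congruence}). Thus $\cN_\tau^2$ is not nonnegative.

{\it Step 2: all $\Gamma_\tau$ are onto if and only if $\operatorname{rank}\pi=k_1$ almost everywhere.} Let $a<b\le T$ and split $[a,T]$ at $b$. By causality, $\Gamma_a$ is block lower triangular. Its diagonal blocks are an operator $\Gamma_{a,b}$ on $(a,b)$ and $\Gamma_b$. By (\ref{local}), there is $\eps>0$ such that $\|\Gamma_{a,b}-\pi\iota\|\le c_0/3$ whenever $b-a\le\eps$.

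Assume that $b-a\le\eps$ and that $\Gamma_b$ is onto, which is trivial for $b=T$. Then $\Gamma_a$ is onto exactly when $\Gamma_{a,b}$ is. Any $p$ on $(a,b)$ can be extended so that $\Gamma_ap$ vanishes after $b$. Hence $\Gamma_{a,b}$ is bounded below by $c_0$, and multiplication by $\pi\iota$ on $(a,b)$ is bounded below by $2c_0/3$. By a Neumann series, one of these two operators is onto exactly when the other is.

The matrix $\pi(t)\iota$ maps $\mathbf R^{k_1}$ into the range of $\pi(t)$, and it is bounded below by $2c_0/3$ for almost every $t\in(a,b)$. So multiplication by it is onto exactly when $\operatorname{rank}\pi=k_1$ almost everywhere on $(a,b)$. Backward induction in steps of length at most $\eps$ proves both implications of Step 2, and the lemma follows.
\end{proof}

For the follower, convexity on $[0,T]$ passes to $[\tau,T]$ by extension by zero. This argument fails for the leader, because the follower reacts before $\tau$ to a control that starts at $\tau$. The leader can, however, multiply the control by a random factor that the follower can neither predict nor hedge.

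\begin{mylem}\label{lem:random}
Suppose that $D_{10}=0$, and let $\gamma\in\mathbf R$. If $\cN_0^2\ge\gamma I$, then $\cN_\tau^2\ge\gamma I$ for every $\tau\in(0,T)$.
\end{mylem}

\begin{proof}
Let $\mathcal V_i\subset\cU_i^\tau$ consist of the controls adapted to the increments of $W$ after $\tau$. By independence, $\cU_i^\tau=L^2(\cF_\tau)\otimes\mathcal V_i$. Multiplying the controls by an $\cF_\tau$-measurable factor multiplies $Y[u_1,u_2]$ by that factor. Hence $\cR_\tau$ and $\cN_\tau^2$ act only on the second tensor factor, and it suffices to consider $u_2\in\mathcal V_2$. Put $u_1=\cR_\tau u_2\in\mathcal V_1$ and $Y=Y[u_1,u_2]$.

For $0<\eps<\min(\tau,\delta)$ let
\[
\beta=\frac{\sqrt2}\eps\int_{\tau-\eps}^\tau\big(W(s)-W(\tau-\eps)\big)dW(s).
\]
Then $\E\beta=0$, $\E\beta^2=1$, and $\beta$ is independent of $\cF_{\tau-\eps}$. Extended by zero before $\tau$, the process $\beta Y$ is the trajectory of $(\beta u_1,\beta u_2)$ from the zero datum at time $0$. We claim that
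\begin{equation}\label{claim}
\|\beta u_1-\cR_0(\beta u_2)\|\to0\quad\text{as }\eps\to0.
\end{equation}

Let $Y^d$ be the uncontrolled trajectory from a datum $d=(x_0,h)$ at $\tau$. For deterministic $d$, the Riesz theorem gives
\[
\cJ_1^\tau(Y,Y^d)=\psi_0^\top x_0+\int_\tau^{\tau+\delta}\psi(s)^\top h(s)ds,
\]
where $\psi_0\in\mathbf R^n$ and $\psi\in L^2$ are deterministic and do not depend on $\eps$. Now take $v\in\cU_1^0$ and $\Xi=Y[v,0]=(\xi,\zeta,v,0)$ on $[0,T]$. On $[\tau,T]$ we have $\Xi=Y^d+Y[v|_{[\tau,T]},0]$, where $d$ is the datum reached at $\tau$. The second summand is $\cJ_1^\tau$-orthogonal to $\beta Y$, because $\beta u_1=\cR_\tau(\beta u_2)$. Conditioning on $\cF_\tau$, we obtain
\begin{equation}\label{gradient}
\big\langle\cN_0^1(\beta u_1-\cR_0(\beta u_2)),v\big\rangle=\cJ_1^0(\beta Y,\Xi)=\psi_0^\top\E[\beta\xi(\tau)]+\int_\tau^{\tau+\delta}\psi(s)^\top\E[\beta\zeta(s)]ds.
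\end{equation}
The variable $\zeta(s)$ is $\cF_{\tau-\eps}$-measurable for $s\le\tau+\delta-\eps$. So the last integral is bounded in absolute value by $c\|\psi\|_{L^2(\tau+\delta-\eps,\tau+\delta)}\|v\|$.

Let $\mathbf C_Z$ denote the $Z$-columns of $\mathbf C$. Since $D_{10}=0$,
\[
\xi(\tau)=\xi(\tau-\eps)+\int_{\tau-\eps}^\tau\mathbf C_Z\zeta\,dW+\int_{\tau-\eps}^\tau C_0\xi\,dW+\int_{\tau-\eps}^\tau\mathbf A\Xi\,ds.
\]
The first term is orthogonal to $\beta$. So is the second, by It\^o's isometry, because its integrand is $\cF_{\tau-\eps}$-measurable. The last two have $L^2$ norm at most $c\sqrt\eps\|v\|$. Thus (\ref{gradient}) tends to zero uniformly for $\|v\|\le1$. As $\cN_0^1$ is invertible, (\ref{claim}) follows. Finally,
\[
\gamma\|u_2\|^2=\gamma\|\beta u_2\|^2\le\langle\cN_0^2(\beta u_2),\beta u_2\rangle=\cJ_2^0(\beta Y,\beta Y)+o(1)=\langle\cN_\tau^2u_2,u_2\rangle+o(1).\qedhere
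\]
\end{proof}

We can now state the main result. It assumes only the standing conditions of Section 2.

\begin{mythm}\label{thm:main}
For the game (\ref{state})--(\ref{cost}), consider the following statements.
\begin{itemize}
\item[\bf(U)] $\cN_0^1\gg0$, and there is $\gamma>0$ with $\cN_\tau^2\ge\gamma I$ for all $\tau\in[0,T)$.
\item[\bf(R)] The Riccati systems of $\Sigma_1$ and $\Sigma_2$ have regular solutions on $[0,T]$. For almost every $t$, $\Omega_1(t)$ is positive definite and $\Omega(t)$ has exactly $k_1$ negative eigenvalues.
\item[\bf(W)] The game is well posed.
\end{itemize}
Then {\bf(U)} and {\bf(R)} are equivalent, and they imply {\bf(W)}. If $D_{10}=0$, all three are equivalent.

Under {\bf(R)}, the Riccati solutions are unique, and for all initial trajectories there is a unique open-loop Stackelberg strategy. It is given by
\begin{equation}\label{feedback}
\begin{bmatrix}\bar u_1(t)\\\bar u_2(t)\\v(t)\end{bmatrix}
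=-\Omega(t)^{-1}\bigg\{H_{ux}(t)\begin{bmatrix}X(t)\\\xi(t)\end{bmatrix}+H_{uw}(t)\begin{bmatrix}Z(t)\\\zeta(t)\end{bmatrix}
+\int_t^{t+\delta}K_u(t,s)\begin{bmatrix}Z(s)\\\zeta(s)\end{bmatrix}ds\bigg\}.
\end{equation}
The closed-loop system (\ref{double}), (\ref{feedback}) with datum $d_0$ has a unique solution, and the leader's cost is $V_0(d_0,d_0)$.
\end{mythm}

\begin{proof}
Assume {\bf(U)}. Theorem \ref{thm:follower} gives the assertion on $\Sigma_1$. Lemma \ref{lem:double}(i) and Theorem \ref{thm:riccati} give a regular solution for $\Sigma_2$, and Lemma \ref{lem:inertia} gives its inertia.

Assume {\bf(R)}. Then $\cN_0^1\gg0$ by Theorem \ref{thm:follower}. The operators $\cN_\tau^2$ are uniformly invertible by Theorem \ref{thm:riccati} and Lemma \ref{lem:double}(i). They are nonnegative by Lemma \ref{lem:inertia}. Hence {\bf(U)} holds.

By Theorem \ref{thm:follower}, {\bf(W)} requires $\cN_0^1\gg0$. In that case the leader's perturbed cost is, up to a constant,
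\begin{equation}\label{leadercost}
\langle\cN_0^2u_2,u_2\rangle+2\langle\rho_2+f,u_2\rangle,
\end{equation}
where $f$ does not depend on $u_2$ or $\rho_2$. As for the follower, it has a minimizer for every $\rho_2$ exactly when $\cN_0^2\gg0$. So {\bf(W)} is equivalent to the two conditions $\cN_0^1\gg0$ and $\cN_0^2\gg0$. These follow from {\bf(U)}. When $D_{10}=0$, they imply {\bf(U)} by Lemma \ref{lem:random}.

Uniqueness of the Riccati solutions is part of Theorem \ref{thm:riccati}. Equation (\ref{feedback}) says that the residual vanishes, so Lemma \ref{lem:square}(ii) gives a unique closed-loop trajectory $y$. By (\ref{square}), $\cB_0(y,y^{0,u'})=0$ for all $u'$, and $\cB_0(y,y)=V_0(d_0,d_0)$. Lemma \ref{lem:double}(ii) gives the remaining assertions.
\end{proof}

\begin{Remark}\rm
The feedback is causal. For $t\le s<t+\delta$, the vectors $Z(s)$ and $\zeta(s)$ consist of values of $X,\xi,\bar u_1,\bar u_2,v$ on $[t-\ell\delta,t)$. The gains are deterministic and do not depend on the initial trajectories. Once they are known, only forward equations remain to be solved.
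\end{Remark}

\begin{mycor}\label{cor:standard}
Suppose that there is $\gamma>0$ such that, for zero initial trajectories and all controls,
\begin{equation}\label{standard}
J_1(u_1,0)\ge\gamma\|u_1\|^2,\qquad J_2(u_1,u_2)\ge\gamma\|u_2\|^2.
\end{equation}
This is true under the standard conditions $G_i\ge0$ and $Y^\top Q_i(t)Y\ge\gamma|u_i|^2$, $i=1,2$. Then {\bf(R)} holds, and the unique open-loop Stackelberg strategy is given by (\ref{feedback}). No further condition on $T$, $\delta$ or the coefficients of (\ref{state}) is needed.
\end{mycor}

\begin{proof}
The first inequality says $\cN_0^1\gg0$. Extend $(\cR_\tau u_2,u_2)$ by zero to $[0,T]$ and apply the second. This gives $\cN_\tau^2\ge\gamma I$, so {\bf(U)} holds.
\end{proof}

\begin{Remark}\label{rem:A3}\rm
In the notation of \cite{MS20}, let $R=R_1(t-\delta)+\bar R_1(t)$ be the follower's total control weight, for $\delta\le t\le T$. Put $\Theta=(R+\bar D_1^\top P_1\bar D_1)^{-1}\bar D_1^\top P_1$. Their assumption (A3) requires $\bar D_1\Theta=I$. Then $\Theta\ne0$ and
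\[
R\Theta=\bar D_1^\top P_1-\bar D_1^\top P_1\bar D_1\Theta=0.
\]
So $R$ is singular. When $T>\delta$, their Theorem 4.3 therefore applies to no game that satisfies the standard conditions. Corollary \ref{cor:standard} applies to all such games.
\end{Remark}

That theorem assumes the existence of a strategy for the given initial trajectories only. We cover this situation by the regularization method of Sun et al. \cite{SLY16}. By Remark \ref{rem:A1}, the assumptions of the next result hold under (A1) of \cite{MS20} whenever $\Omega_1^{-1}$ is bounded.

\begin{mycor}\label{cor:limit}
Suppose that $D_{10}=0$ and $\cN_0^1\gg0$, and fix the initial trajectories. An open-loop Stackelberg strategy exists if and only if both of the following hold:

{\rm(a)} for every $\eps>0$, the game with leader's cost $J_2+\eps\|u_2\|^2$ satisfies {\bf(R)};

{\rm(b)} the resulting feedback controls satisfy $\sup_{0<\eps\le1}\|\bar u_2^\eps\|<\infty$.

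\noindent In that case, as $\eps\to0$, $(\bar u_1^\eps,\bar u_2^\eps)$ converges in norm to the Stackelberg strategy with the least $\|u_2\|$.
\end{mycor}

\begin{proof}
By (\ref{leadercost}) with $\rho_1=\rho_2=0$, a strategy exists exactly when $\cN_0^2\ge0$ and $f$ lies in the range of $\cN_0^2$. By Theorem \ref{thm:main} and its proof, (a) is equivalent to $\cN_0^2\ge0$. Then $\bar u_2^\eps=-(\cN_0^2+\eps I)^{-1}f$. By the spectral theorem, this family is bounded exactly when $f$ lies in the range. In that case it converges to the solution of $\cN_0^2u_2=-f$ with the least norm. The convergence of $\bar u_1^\eps$ follows from the continuity of $\alpha$.
\end{proof}

\section{Applications}

We first show that the condition $D_{10}=0$ cannot be dropped from the last equivalence in Theorem \ref{thm:main}. We then treat longer hierarchies.

\subsection{A one-dimensional game that any delay destroys}

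Let $n=k_2=1$, $k_1=2$, $T=2$ and $u_1=(p,q)$. For $\theta\in\{0,\delta\}$ consider
\begin{gather*}
dX(t)=\big[\mathbf 1_{[0,1]}(t)p(t)+\mathbf 1_{(1,2]}(t)u_2(t)\big]dt+q(t-\theta)dW(t),\\
J_1=\|u_1\|^2+\E X(2)^2,\qquad J_2=\|u_2\|^2-2\E X(2)^2.
\end{gather*}
Clearly $\cN_0^1\ge I$. From the zero datum at $\tau$ we have $X(2)=\Lambda_\tau u_1+U$, where $U=\int_{\tau\vee1}^2u_2dt$ and $\Lambda_\tau:\cU_1^\tau\to L^2(\cF_2)$ is bounded and linear. The follower's response satisfies $u_1=-\Lambda_\tau^*X(2)$. Hence
\[
X(2)=(I+\Lambda_\tau\Lambda_\tau^*)^{-1}U.
\]
For $\tau\ge1$ the range of $\Lambda_\tau$ consists of centered variables, so $\Lambda_\tau^*$ annihilates constants. For the constant control $\mathbf 1$ this gives, for both values of $\theta$,
\begin{equation}\label{eigen}
\cN_\tau^2\mathbf 1=\big(1-2(2-\tau)\big)\mathbf 1=(2\tau-3)\mathbf 1,\qquad 1\le\tau<2.
\end{equation}

Let $\theta=0$, so that $D_{10}\ne0$. For $\chi=\E\chi+\int_0^2z\,dW\in L^2(\cF_2)$,
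\[
\|\Lambda_0^*\chi\|^2=\E\int_0^1\big|\E[\chi|\cF_t]\big|^2dt+\|z\|^2\ge(\E\chi)^2+\|z\|^2=\E\chi^2.
\]
Thus $\Lambda_0\Lambda_0^*\ge I$. It follows that $\E X(2)^2\le\|u_2\|^2/4$ and $\cN_0^2\ge I/2$, so the game is well posed. But $\cN_{3/2}^2$ is singular by (\ref{eigen}). By Lemma \ref{lem:double}(i) and Theorem \ref{thm:riccati}, the Riccati system of $\Sigma_2$ has no regular solution on $[0,2]$. Here {\bf(W)} holds and {\bf(R)} fails.

Now let $\theta=\delta$, so that $D_{10}=0$. By (\ref{eigen}), $\cN_1^2$ is not nonnegative. By Lemma \ref{lem:random}, neither is $\cN_0^2$. The leader's cost is therefore unbounded below, however small $\delta>0$ may be.

\subsection{Hierarchies with several levels}

Let (\ref{state}) and (\ref{cost}) contain $m$ controls and $m$ costs. Player $m$ announces first and player $1$ last. Given $u_{i+1},\dots,u_m$, player $i$ minimizes $J_i$ along the joint response of players $1,\dots,i-1$. Hierarchies of this kind with delay were studied in \cite{LW24}.

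We iterate the construction (\ref{double}). Put $U_1=u_1$ and $\mathcal L_1=J_1$, and define
\[
U_{i+1}=(U_i,u_{i+1},v_i),\qquad \mathcal L_{i+1}=J_{i+1}+\langle\nabla_{U_i}\mathcal L_i,v_i\rangle,
\]
where $v_i$ has the dimension of $U_i$. The last term pairs the trajectories occurring in $\mathcal L_i$ with copies of them that start from zero and are driven by $v_i$. Hence $\mathcal L_m$ is the quadratic form of a system $\Sigma_m$ of type (\ref{generic}). Its control is $U_m$, and its state $x$ has dimension $2^{m-1}n$.

\begin{mythm}\label{thm:levels}
Suppose that there is $\gamma>0$ with $J_i\ge\gamma\|u_i\|^2$ for zero initial trajectories, all controls and all $i$. Then the Riccati system of $\Sigma_m$ has a unique regular solution on $[0,T]$. The game has a unique equilibrium. It consists of the components $u_1,\dots,u_m$ of the feedback obtained by setting the residual (\ref{residual}) of $\Sigma_m$ equal to zero.
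\end{mythm}

\begin{proof}
We prove two statements by induction on $i$. First, the Hessians of $\mathcal L_i$ in $U_i$ on the intervals $[\tau,T]$ are uniformly invertible. Second, for fixed $u_{i+1},\dots,u_m$, players $1,\dots,i$ have a unique joint response on $[0,T]$, formed by the components $u_1,\dots,u_i$ of the stationary point of $\mathcal L_i$ in $U_i$.

Both hold for $i=1$. For the step, replace $(J_1,u_1,J_2,u_2)$ by $(\mathcal L_i,U_i,J_{i+1},u_{i+1})$ in (\ref{reduced}) and in Lemma \ref{lem:double}, keeping the higher controls fixed. The proof of that lemma uses only the uniform invertibility of the lower Hessian and the fact that stationarity gives the response. These are the induction hypotheses. The reduced Hessian is at least $\gamma I$ on every $[\tau,T]$, by extension by zero. So both statements hold for $i+1$.

Theorem \ref{thm:riccati} now applies to $\Sigma_m$. By (\ref{square}), its trajectory with zero residual is the stationary point of $\mathcal L_m$.
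\end{proof}

\section{Concluding remarks}

We have obtained a causal feedback for the delayed Stackelberg game without the identities (A1)--(A3) of \cite{MS20}, and we have characterized the global solvability of the Riccati systems that define it. In the model of that paper, condition {\bf(R)} is necessary and sufficient for well-posedness. The price of this generality is that the gains contain integral kernels and the feedback uses a finite segment of the past.

The proofs rely on two restrictions. Commensurability of the delays keeps the vector $w(t)$ finite dimensional. Deterministic coefficients allow the passage to expectations in Lemma \ref{lem:apriori} and the independence argument in Lemma \ref{lem:random}. We have not treated incommensurate delays or random coefficients. Nor do we give a feedback for well-posed games with $D_{10}\ne0$ that violate {\bf(U)}. As Section 5.1 illustrates, such games may require a different decoupling.

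\end{document}
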